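# Image Convexity of Dynamic Variational Inequalities with Linear Delay Constraints: Sharp Conditions on the Slater Margin

Claude

*Autonomous unpublished manuscript*

**Abstract** The multiplier rule of Li and Mastroeni for vector dynamic variational inequalities in $L^p$ requires a Slater condition together with a quasi interior assumption on the extended image. We determine when the second assumption can be dropped, for uniformly bounded flows under linear constraints with constant matrices and finitely many constant delays. The weakest sufficient condition on the Slater margin is that the delays do not link the instants of small margin into arbitrarily long chains. Let $d$ be the rank of the delays over the rationals. If $d\le2$, a continuous margin that is positive almost everywhere suffices. If $d\ge3$ and the horizon exceeds three times the largest delay, we construct a problem with $C^\infty$ data that admits no linear separation, although its margin vanishes only on a set of Hausdorff dimension at most $1/(d-1)$. For algebraic delays, and for almost all delays, no smaller dimension is possible.

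**Keywords** Image space · Dynamic variational inequality · Quasi interior · Time delay · Error bound · Hausdorff dimension

**Mathematics Subject Classification** 90C46 · 90C29 · 49J40 · 28A78

## 1 Introduction

In image space analysis, optimality is expressed as the impossibility of a generalized system, and multipliers are obtained by separating two sets [1, 2]. Li and Mastroeni [3] developed this approach for infinite dimensional images. They applied it to vector dynamic variational inequalities, which extend the time-dependent traffic equilibrium problem [4]. Their multiplier rules [3, Theorem 5.6, Corollaries 5.1 and 5.2] assume a Slater type condition and also that $0\notin\operatorname{qi}\mathcal E$, where $\mathcal E$ is the extended image. The latter assumption involves the unknown solution and is itself equivalent to linear separation. We ask how far these rules can be improved by removing it.

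We answer this question for bounded flows under linear constraints with constant matrices and constant delays, such as link capacities in a network with fixed travel times. We find the exact condition on the Slater margin under which the assumption is superfluous for all such problems. For a continuous margin, the outcome depends on its zero set and on the rational rank $d$ of the delays. If $d\le2$, every null zero set is harmless. If $d\ge3$, the horizon is long enough and the delays are algebraic or typical, the critical Hausdorff dimension of the zero set is $1/(d-1)$. For instance, it is $1/2$ for the delays $1,\sqrt2,\sqrt3$.

An example of Daniele and Giuffrè, discussed in [5], shows that a quasi interior Slater condition is insufficient for abstract convex programs. Assumption S of [6] yields multipliers for equilibrium problems without delays, but in general it is equivalent to strong duality [7]. Pullan's strong duality theorem for networks with transit times [8] and the multiplier rule for delayed mixed constraints in [9] assume commensurate delays, that is, $d=1$. Boccia and Vinter [10] allow incommensurate delays in the dynamics, with control constraints that do not couple different instants. We know of no published version of our criterion or of the dimension threshold.

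Several tools are borrowed. Our error bound combines Hoffman's estimate [11], Robinson's interpolation towards a Slater point [12], and exponential weights in the manner of Agmon [13]. Our thin sets are related to the $\alpha\beta$-sets of Katznelson [14], whose dimension was studied by Feng and Xiong [15]; here steps of both signs are allowed. Their nested construction is in the spirit of [14]. The use of some generators only on very short intervals comes from the theory of cost [16].

Section 2 describes the problem and introduces chains. Section 3 proves the error bound and the multiplier rule. Section 4 gives the counterexamples, and Section 5 relates both kinds of results to the arithmetic of the delays.

## 2 Preliminaries

Fix $1\le p<\infty$, its conjugate exponent $q$, and numbers $0=\tau_0<\tau_1<\dots<\tau_m<T$ with $m\ge1$. Put $\mathscr T:=[0,T]$ and $S:=[\tau_m,T]$. Primal vectors carry the maximum norm and dual vectors the sum norm. We write $\ll\cdot,\cdot\gg$ for the integral pairing, $V^-:=\max\{-V,0\}$, and $|B|$ for the Lebesgue measure of a set $B$.

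A *delay system* consists of

$$K:=\{H\in L^p(\mathscr T,\mathbb R^r): MH(t)\le\kappa(t)\ \text{a.e.}\},\qquad g(H)(t):=b(t)-\sum_{j=0}^mA_jH(t-\tau_j),\quad t\in S.$$

Here $M$ and $A_j$ are constant matrices, $\kappa$ is measurable, and $b\in L^p(S,\mathbb R^z)$. We require the polyhedra $\{h:Mh\le\kappa(t)\}$ to lie in a fixed ball of radius $R$. The feasible set is $\Omega:=\{H\in K:g(H)\ge0\}$. In a traffic network, $H$ lists the departure rates on the paths, $K$ contains the demand constraints, and $g$ gives the residual capacities of the links.

Let $\Phi=(\Phi_1,\dots,\Phi_k)$ with $\Phi_i:K\to L^q(\mathscr T,\mathbb R^r)$. For $H\in K$, let $C(H)\ne\{0\}$ be a closed pointed convex cone in $\mathbb R^k$. Problem (VDVI) asks for $\bar H\in\Omega$ such that

$$\ll\Phi(\bar H),H-\bar H\gg_k\ \notin C(\bar H)\setminus\{0\},\qquad\forall H\in\Omega,$$

where the pairing is taken componentwise. A *linear separation* at a solution $\bar H$ is a nonzero pair $(\theta,U)\in C(\bar H)^*\times L^q(S,\mathbb R^z_+)$ such that

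$$\langle\theta,\ll\Phi(\bar H),H-\bar H\gg_k\rangle+\ll U,g(H)\gg\ \le0,\qquad\forall H\in K.\tag{1}$$

It is *regular* if $\theta\neq0$. We call the problem *image convex* if every solution admits a linear separation.

The extended image

$$\mathcal E:=\{(\ll\Phi(\bar H),H-\bar H\gg_k,\,g(H)):H\in K\}-C(\bar H)\times L^p(S,\mathbb R^z_+)$$

is convex and contains $0$. Its nonzero normals at $0$ are precisely the linear separations. Hence a linear separation exists iff $0\notin\operatorname{qi}\mathcal E$.

**Definition 2.1** A measurable function $s:S\to[0,1]$ is a *margin* of a delay system if there is $H_0\in K$ with $g_i(H_0)\ge s$ a.e., for all $i$. The *Slater condition* holds if some margin is positive a.e.

Under the Slater condition every linear separation is regular. Indeed, if $\theta=0$, then (1) with $H=H_0$ gives $U=0$.

**Remark 2.1** To obtain the exact format of [3, Section 5.2], extend $g$ by $(1,\dots,1)$ on $[0,\tau_m[$ and add a free variable $y$ with the equality constraint $y=0$. The new multipliers necessarily vanish. Our Slater condition then gives all the hypotheses of [3, Corollary 5.1] except $0\notin\operatorname{qi}\mathcal E$.

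Let $\Delta:=\{\tau_i-\tau_j:0\le i,j\le m\}$. Denote by $\Gamma$ the additive group generated by $\Delta$, and by $d$ its rank. For $\gamma\in\Gamma$, let $\|\gamma\|$ be the least number of elements of $\Delta$ with sum $\gamma$. Writing $\gamma$ as an integer combination of the delays, we get

$$\#\{\gamma\in\Gamma:\|\gamma\|\le n\}\le(2n+1)^m.\tag{2}$$

The constraint at time $t$ involves the *window* $W(t):=\{t-\tau_0,\dots,t-\tau_m\}$. Two windows $W(t)$ and $W(t')$ meet iff $t-t'\in\Delta$.

**Definition 2.2** A *walk* is a sequence of real numbers whose consecutive differences belong to $\Delta$. A *chain* is a walk with distinct points. A function $s$ satisfies the *chain condition* if there are $\varepsilon>0$ and $n\in\mathbb N$ such that, after deletion of a null set, $\{s<\varepsilon\}$ contains no chain with $n$ steps.

Components of a set will always be understood with respect to walks in that set.

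**Lemma 2.1** [11] *For every matrix $A$ there is a constant $L$ such that, whenever $P=\{h:Ah\le\beta\}$ is nonempty, $\operatorname{dist}(x,P)\le L|(\beta-Ax)^-|$ for all $x$.*

In particular, the Euclidean projection of $x$ onto $P$ is continuous in $(x,\beta)$ as long as $P\neq\emptyset$.

**Lemma 2.2** *Let $X_1\supseteq X_2\supseteq\cdots$ be compact subsets of $\mathbb R$. If each $X_n$ contains a chain with $n$ steps, then $\bigcap_nX_n$ contains an infinite chain.*

*Proof* Let $(t^n_0,\dots,t^n_n)$ be a chain in $X_n$. Since $\Delta$ is finite, there is a subsequence along which $t_0^n$ converges and each difference $t_l^n-t_0^n$ is eventually constant. The limits $t_l$ are distinct, form a walk, and belong to every $X_n$. □

**Lemma 2.3** *Let $J$ be a compact interval and let $t,t'\in J$. If $t'-t$ is a finite sum of steps of modulus at most $|J|/2$, the steps can be ordered so that all intermediate points lie in $J$.*

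*Proof* While steps of both signs remain, take one directed towards the midpoint of $J$, or any one if the current point is the midpoint. Afterwards the motion is monotone and ends at $t'$. □

## 3 Error Bounds and Regular Linear Separation

We restore feasibility in two stages. The constraints with small margin are corrected on finite blocks. The others are then corrected by moving towards $H_0$ with a slowly varying weight.

**Theorem 3.1** *Suppose that a delay system has a margin satisfying the chain condition. Then there is a constant $L$ such that*

$$\operatorname{dist}_{L^p}(H,\Omega)\le L\|g(H)^-\|_p,\qquad\forall H\in K.\tag{3}$$

*Proof* Let $s,H_0,\varepsilon,n$ be as in Definitions 2.1 and 2.2, and fix $H\in K$. Choose Borel representatives. Since $\Gamma$ is countable, we may delete a $\Gamma$-invariant Borel null set so that all a.e. conditions hold everywhere and $B:=\{s<\varepsilon\}$ has no chain with $n$ steps. The constants $L_i$ below do not depend on $H$.

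Two points of a component $P$ of $B$ differ by some $\gamma$ with $\|\gamma\|<n$. Thus $P$ is finite, and only finitely many shapes $P-\min P$ occur. Call $W(P):=\bigcup_{t\in P}W(t)$ a *block*. Distinct components have disjoint blocks. We regard each remaining point of $\mathscr T$ as a block by itself. Any two points of a block are joined within it by a walk of at most $n+1$ steps.

For each component $P$, consider the finite system

$$Mh_u\le\kappa(u)\quad(u\in W(P)),\qquad\sum_jA_jh_{t-\tau_j}\le b(t)\quad(t\in P).$$

It is satisfied by the values of $H_0$, and its matrix depends only on the shape of $P$. Define $H_1$ on $W(P)$ as the Euclidean projection of $(H(u))_{u\in W(P)}$ onto its solution set. Put $H_1:=H$ elsewhere. For each shape, the possible values of $\min P$ form a Borel set, so $H_1$ is measurable. By Lemma 2.1,

$$\sum_{u\in W(P)}|H_1(u)-H(u)|^p\le L_1^p\sum_{t\in P}|g(H)^-(t)|^p.$$

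Integrate over $\min P$ and sum over the shapes. Since $g$ is Lipschitz, we obtain

$$\|H_1-H\|_p+\|g(H_1)^-\|_p\le L_2\|g(H)^-\|_p.\tag{4}$$

Moreover, $H_1\in K$ and $g(H_1)\ge0$ on $B$.

Now put $v(t):=|g(H_1)^-(t)|$ and $\psi:=\min\{1,2v/\varepsilon\}$ on $S$, and $\psi:=0$ elsewhere. Choose $\sigma>0$ with

$$2R(e^\sigma-1)\sum_j\|A_j\|\le\varepsilon/2.$$

Let $\delta(u,u')$ be the least number of changes of block along a walk in $\mathscr T$ from $u$ to $u'$, with $\delta=\infty$ if there is no such walk. Define

$$\varphi(u):=\sup_{\gamma\in\Gamma}\psi(u+\gamma)e^{-\sigma\delta(u,u+\gamma)},\qquad u\in\mathscr T.$$

There are countably many finite sequences of steps, so $\varphi$ is measurable. It is constant on blocks and satisfies $\psi\le\varphi\le1$. The triangle inequality for $\delta$ gives

$$|\varphi(t-\tau_j)-\varphi(t)|\le(e^\sigma-1)\varphi(t),\qquad t\in S.\tag{5}$$

Since $\|\gamma\|\le(n+2)(\delta(u,u+\gamma)+1)$, we also have

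$$\|\varphi\|_p\le e^\sigma\sum_{\gamma\in\Gamma}e^{-\sigma\|\gamma\|/(n+2)}\,\|\psi\|_p\le L_3\|v\|_p,\tag{6}$$

where the series converges by (2).

Set $H_2:=(1-\varphi)H_1+\varphi H_0\in K$. Then

$$\begin{aligned}g(H_2)(t)={}&(1-\varphi(t))g(H_1)(t)+\varphi(t)g(H_0)(t)\\&-\sum_j\big(\varphi(t-\tau_j)-\varphi(t)\big)A_j(H_0-H_1)(t-\tau_j).\end{aligned}$$

If $t\in B$, the last sum vanishes, so $g(H_2)(t)\ge0$. If $t\notin B$, then by (5) each component is at least

$$-(1-\varphi(t))v(t)+\varphi(t)\varepsilon/2.$$

This is nonnegative, because either $\varphi(t)=1$ or $\varphi(t)\ge2v(t)/\varepsilon$. Hence $H_2\in\Omega$. Finally, $\|H_2-H_1\|_p\le2R\|\varphi\|_p$, and (3) follows from (4) and (6). □

**Theorem 3.2** *Suppose that a delay system satisfies (3), as it does when it has a margin satisfying the chain condition. Then every solution of* (VDVI) *admits a regular linear separation.*

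*Proof* Let $\bar H$ be a solution. The convex set $\{\ll\Phi(\bar H),H-\bar H\gg_k:H\in\Omega\}$ contains $0$ and misses the convex set $C(\bar H)\setminus\{0\}$. Separation in $\mathbb R^k$ gives $\theta\in C(\bar H)^*\setminus\{0\}$ such that $c:=\sum_i\theta_i\Phi_i(\bar H)$ satisfies $\ll c,H-\bar H\gg\le0$ on $\Omega$. By (3),

$$\ll c,H-\bar H\gg\ \le L\|c\|_q\|g(H)^-\|_p,\qquad\forall H\in K.$$

Consequently, the convex set

$$\{(\alpha,V):\ \alpha\le\ \ll c,H-\bar H\gg\ \text{ and }\ V\le g(H)\ \text{ for some }H\in K\}$$

misses the open convex cone $\{(\alpha,V):\alpha>L\|c\|_q\|V\|_p\}$. Some functional $(\lambda,U)\in\mathbb R\times L^q$ is therefore nonpositive on the first set and positive on the second. Evaluation at $(1,0)$ gives $\lambda>0$. Also $U\ge0$, since $V$ can be decreased arbitrarily. Thus $(\theta,U/\lambda)$ satisfies (1). □

The saddle point condition follows from (1) as in [3, Corollary 5.2].

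**Corollary 3.1** *Suppose that a delay system has a lower semicontinuous margin whose zero set contains no infinite chain. Then (3) holds and every solution of* (VDVI) *admits a regular linear separation.*

*Proof* Lemma 2.2, applied to the compact sets $\{s\le1/n\}$, shows that the chain condition holds. □

**Remark 3.1** The matrices cannot be allowed to depend on time. Maximize $\int_Sx$ over $0\le x\le1$, subject to $(t-\tau_m)(\frac12-x(t))\ge0$ on $S$. The slack of $x=0$ vanishes at a single instant. However, (1) with $\theta=1$ forces $U(t)=1/(t-\tau_m)$, which is not integrable.

## 4 Failure of Linear Separation

We now prove converses of Theorem 3.2 and Corollary 3.1. Both use a scalar unknown $x$ and the constraints

$$x(t-\tau_i)-x(t-\tau_j)\le b_{ij}(t),\qquad t\in S,\ i\ne j.\tag{7}$$

These arise when a constant demand is split between two paths that reach a common link after times $\tau_i$ and $\tau_j$.

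We take $k=1$, $C=\mathbb R_+$ and $\Phi\equiv c$, so that (VDVI) consists in maximizing $\int cx$ over $\Omega$. At a solution $\bar x$, inequality (1) implies

$$\theta\int_{\mathscr T}c\,(x-\bar x)\,dt\le\ \ll U,g(x)^-\gg,\qquad\forall x\in K.\tag{8}$$

**Theorem 4.1** *Fix $p$, the delays, the horizon, and a measurable function $s:S\to[0,1]$. The following statements are equivalent:*

(i) *$s$ satisfies the chain condition;*

(ii) *every delay system with margin $s$ satisfies an error bound (3);*

(iii) *every solution of every* (VDVI) *whose delay system has margin $s$ admits a regular linear separation.*

*If $s>0$ a.e., they are also equivalent to the image convexity of all these problems.*

*Proof* Section 3 gives (i)⇒(ii)⇒(iii). The last assertion follows from the observation after Definition 2.1. Suppose that (i) fails. We construct a problem violating (iii).

Let $\nu\in\mathbb N$ and $n:=2^\nu$. Consider the chains with $(4n+1)^m$ steps in $\{s<1/(4n)\}$. For some fixed sequence of steps, their initial points form a set of positive measure; otherwise deleting all initial points would give (i).

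By (2), some point of such a chain cannot be reached from its first point in $2n$ steps. Take a shortest walk between these two points within the chain, and keep its first $2n$ steps. We obtain numbers $t_0,\dots,t_{2n}$ and a set $B_\nu$ of positive measure such that

$$h+t_l\in S,\qquad s(h+t_l)<\frac1{4n},\qquad\forall h\in B_\nu,\ 0\le l\le2n,$$

and such that two of the windows $W(t_l)$ meet only when they are consecutive. Choose $u_l\in W(t_{l-1})\cap W(t_l)$ for $1\le l\le2n$. These points are distinct. We suppress the dependence of $t_l$ and $u_l$ on $\nu$.

Restrict $B_\nu$ to a short interval, so that the sets $B_\nu+t_l$ are pairwise disjoint, and likewise the sets $B_\nu+u_l$. Let $Y_\nu$ be the union of all these translates. Shrinking $B_1,B_2,\dots$ successively, we may arrange that

$$(4\cdot2^\nu+1)\sum_{\mu>\nu}|Y_\mu|<|B_\nu|,\qquad\forall\nu.$$

Now delete from $B_\nu$ every $h$ for which some $h+t_l$ or $h+u_l$ lies in a later $Y_\mu$. Each $B_\nu$ retains positive measure, and the resulting sets $Y_\nu$ are pairwise disjoint.

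Let $K:=\{0\le x\le1\}$. Since $u_l,u_{l+1}\in W(t_l)$, we can choose the right-hand sides in (7) so as to impose

$$x(h+u_{l+1})-x(h+u_l)\le s(h+t_l),\qquad h\in B_\nu,\ 1\le l<2n.\tag{9}$$

Set all other values of the $b_{ij}$ equal to $1$, which makes the other constraints redundant. The point $x=0$ shows that $s$ is a margin.

Put $c_\nu:=\nu n^{-1}|B_\nu|^{-1/q}$. On $B_\nu+u_l$, let $c:=-c_\nu$ if $l\le n$ and $c:=c_\nu$ if $l>n$. Let $c:=0$ elsewhere. Since $q>1$,

$$\|c\|_q\le\sum_\nu\nu\,2^{-\nu}\,2^{(\nu+1)/q}<\infty.$$

Define $\bar x(h+u_l):=\sum_{i=1}^{l-1}s(h+t_i)$ for $h\in B_\nu$, and $\bar x:=0$ elsewhere. Then $0\le\bar x\le1/2$, and equality holds in (9). Thus $\bar x$ maximizes each difference $x(h+u_{l+n})-x(h+u_l)$, and so it is a solution.

Let $x_\nu\in K$ be obtained by adding $1/2$ to $\bar x$ on the sets $B_\nu+u_l$ with $l>n$. The objective increases by $\nu|B_\nu|^{1/p}/2$. Only (9) with $l=n$ is violated, and $\|g(x_\nu)^-\|_p=|B_\nu|^{1/p}/2$. Hence (8) gives $\theta\nu\le\|U\|_q$ for every $\nu$, so $\theta=0$. □

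The data in this example are merely measurable. An infinite chain allows an example with smooth data and a constant cost, valid for all $p$ at once.

**Theorem 4.2** *Let $Z\subset\,]\tau_m,T[$ be a compact set containing an infinite chain. There are $\zeta\in Z$ and a $C^\infty$ function $b:\mathbb R\to[0,1]$ with zero set $Z$ such that the problem*

$$\max\int_0^Tx\,dt\quad\text{over }K:=\{0\le x(t)\le(t-\zeta)^2\},\quad\text{subject to (7) with }b_{ij}=b,\tag{10}$$

*has margin $b$ and has solutions, but no solution satisfies (1) with $\theta>0$ and $0\le U\in L^1$. If $|Z|=0$, the Slater condition holds and (10) is not image convex for any $p\in[1,\infty[$.*

*Proof* Let $\zeta$ be an accumulation point of the chain. Choose $\eta_0>0$ with $Z+[-2\eta_0,2\eta_0]\subseteq S$. For $n\in\mathbb N$, put

$$\eta_n:=\frac{\eta_0}n,\qquad\rho_n:=\frac{\eta_n}{2(2n^2+1)^m},\qquad Z_n:=Z+[-2\eta_n,2\eta_n].$$

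Choose points $u_n<u_n'$ of the chain within $\rho_n/4$ of $\zeta$. Let $\ell_n$ be the number of steps between them, and set

$$\delta_n:=u_n'-u_n\le\rho_n/2,\qquad\beta_n:=\frac{\delta_n^3}{2\ell_n\eta_n}.$$

Take smooth functions $0\le\chi_i\le1$, $i\ge1$, with compact supports in $\mathbb R\setminus Z$, whose positivity sets cover $\mathbb R\setminus Z$. The support of $\chi_i$ meets only finitely many $Z_n$. Choose $\varepsilon_i>0$ with $\varepsilon_i\|\chi_i\|_{C^i}\le2^{-i}$, and with $\varepsilon_i\le2^{-i}\beta_n$ for each of those $n$. Then $b:=\sum_i\varepsilon_i\chi_i$ is smooth, takes values in $[0,1]$, has zero set $Z$, and satisfies $b\le\beta_n$ on $Z_n$.

The point $x=0$ shows that $b$ is a margin. The feasible set is weakly compact in $L^2$, so solutions exist. Let $\bar x$ be one of them.

We first show that $\bar x$ is small on $I_n:=[\zeta-\eta_n,\zeta+\eta_n]$. Outside a $\Gamma$-invariant null set, if $t,t'\in Z_n$ and $t-t'\in\Delta$, their windows meet, and so $|\bar x(t)-\bar x(t')|\le2\beta_n$. For $t\in I_n$, translate the part of the chain between $u_n$ and $u_n'$ by $t-u_n$. The translate lies in $Z_n$, whence

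$$|\bar x(t+\delta_n)-\bar x(t)|\le2\ell_n\beta_n=\delta_n^3/\eta_n\quad\text{for a.e. }t\in I_n.$$

From any point of $I_n$, at most $\eta_n/\delta_n$ moves of length $\delta_n$ inside $I_n$ lead to within $\delta_n$ of $\zeta$. There $\bar x\le\delta_n^2$, because $\bar x\in K$. Therefore

$$\bar x\le2\delta_n^2\le\rho_n^2/2\quad\text{a.e. on }I_n.\tag{11}$$

Next we construct a competitor. Define

$$D_n(t):=\inf\{\|\gamma\|:\gamma\in\Gamma,\ |t+\gamma-\zeta|<\rho_n\},\qquad y_n:=\rho_n^2\min\{1,D_n/n^2\}.$$

The function $y_n$ vanishes where $|t-\zeta|<\rho_n$ and is at most $\rho_n^2$ elsewhere. Hence $y_n\in K$, and also $x_n:=\max\{\bar x,y_n\}\in K$. A step in $\Delta$ changes $y_n$ by at most $\rho_n^2/n^2$, so

$$\|g(x_n)^-\|_\infty\le\rho_n^2/n^2.$$

By (2), the set $\{D_n<n^2\}$ has measure at most $2\rho_n(2n^2+1)^m=\eta_n$. Thus $y_n=\rho_n^2$ on a subset of $I_n$ of measure at least $\eta_n$. Together with (11), this gives

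$$\int_0^T(x_n-\bar x)\,dt\ge\eta_n\rho_n^2/2.$$

Now (8) yields $\theta\eta_0n/2\le\|U\|_1$ for every $n$, so $\theta=0$. The last assertion follows because $L^q\subseteq L^1$ and, under the Slater condition, every linear separation is regular. □

## 5 Applications

By Corollary 3.1 and Theorem 4.2, it remains to decide how small a compact set containing an infinite chain can be.

### 5.1 Sufficient Conditions in Terms of the Delays

**Definition 5.1** The delays are *of generic type* if $d\ge2$ and, for every $w>d-1$, there is $c_w>0$ such that $|\gamma|\ge c_w\|\gamma\|^{-w}$ for all $\gamma\in\Gamma\setminus\{0\}$.

For $m\ge2$, almost every vector of delays is of generic type, by the Borel–Cantelli lemma. Algebraic delays with $d\ge2$ are also of generic type. This follows by applying Schmidt's theorem [17] to a basis of $\Gamma$: if $\omega_1,\dots,\omega_d$ are rationally independent real algebraic numbers and $w>d-1$, then $|\sum n_i\omega_i|\,(\max|n_i|)^w$ is bounded away from zero over the nonzero integer vectors.

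**Proposition 5.1** *Let $Z\subset\mathbb R$ be compact and contain an infinite chain. Then:*

(i) *$d\ge2$;*

(ii) *if $d=2$, then $Z$ has nonempty interior;*

(iii) *$Z$ is uncountable;*

(iv) *if the delays are of generic type, then $\dim_HZ\ge1/(d-1)$.*

*Proof* Let $(t_n)_{n\ge0}$ be the chain.

(i) If $d=1$, the coset $t_0+\Gamma$ has only finitely many points in $Z$.

(ii) Write $\Gamma=\mathbb Z\alpha+\mathbb Z\omega$ and $t_n-t_0=k_n\alpha+l_n\omega$. The increments of $k_n$ are bounded by some integer $L$. Each value of $k_n$ occurs finitely often, since the $t_n$ are distinct and bounded. After changing the sign of $\alpha$ if necessary, $k_n$ is unbounded above. Every nonnegative integer then lies within $L$ of some $k_n$. Hence the closed set $\bigcup_{|j|\le L}(Z+j\alpha+\mathbb Z\omega)$ contains the dense set $t_0+\mathbb N\alpha+\mathbb Z\omega$, and so equals $\mathbb R$. Baire's theorem gives the conclusion.

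(iii) The intersection of a nested family of compact subsets of $\mathbb R$ equals that of a countable subfamily. By Lemma 2.2 and Zorn's lemma, there is therefore a minimal compact set $Y\subseteq Z$ containing an infinite chain $(y_n)$. By Lemma 2.2 again, $\bigcap_n\operatorname{cl}\{y_l:l\ge n\}$ contains an infinite chain, so it equals $Y$. As the $y_n$ are distinct, $Y$ has no isolated point and is uncountable.

(iv) Let $w>d-1$. Then $|t_n-t_l|\ge c_w|n-l|^{-w}$ for $n\ne l$. The indices at which the chain visits an interval $I$ thus have upper density at most $(|I|/c_w)^{1/w}$. Every finite cover of $Z$ by open intervals consequently satisfies $\sum|I|^{1/w}\ge c_w^{1/w}$. By compactness, $\dim_HZ\ge1/w$. Let $w$ decrease to $d-1$. □

**Theorem 5.1** *Suppose that a delay system has a lower semicontinuous margin with zero set $Z$, and that one of the following conditions holds:*

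(a) *$d=1$;*

(b) *$d=2$ and $Z$ has empty interior;*

(c) *$Z$ is countable;*

(d) *the delays are of generic type and $\dim_HZ<1/(d-1)$.*

*Then (3) holds and every solution of* (VDVI) *admits a regular linear separation. In particular, $0\notin\operatorname{qi}\mathcal E$ at every solution.*

*Proof* Combine Proposition 5.1 with Corollary 3.1. □

Case (a) is the familiar commensurate case, where the margin $s=0$ is allowed. Case (c) covers arbitrary delays whenever the slack $g(H_0)$ is analytic on $S$ and positive a.e.

### 5.2 Sharpness of the Conditions

We now attain the bound of Proposition 5.1 (iv). No Diophantine assumption is needed for the construction.

**Proposition 5.2** *Let $d\ge3$ and $T>3\tau_m$. There is a compact set $Z\subset\,]\tau_m,T[$ that contains an infinite chain and satisfies $\dim_HZ\le1/(d-1)$.*

*Proof* Call a bounded open set $O$ *rich* if there are a compact interval $J\subset O$ and rationally independent $\gamma_1,\dots,\gamma_d\in\Gamma$ such that:

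- $|\gamma_i|\le|J|/2$ for all $i$;
- whenever $t,t+\gamma_i\in J$, these two points are joined by a walk in $O$.

Put $\Lambda:=\sum_i\mathbb Z\gamma_i$. By Lemma 2.3, any two points of $J$ that differ by an element of $\Lambda$ are joined by a walk in $O$. Since $\Lambda$ is dense, $O$ has an infinite component. By (2), it then contains arbitrarily long chains.

We claim that, for every $\alpha>1/(d-1)$ and $\varepsilon>0$, a rich set $O$ contains the closure of a rich set $O'$ that is a finite union of open intervals $I$ with $\sum|I|^\alpha<\varepsilon$.

Small translates of a walk in $O$ remain in $O$. By compactness, there are thus $\ell\in\mathbb N$ and $\eta>0$ such that the walks in the definition can be chosen with at most $\ell$ steps and at distance greater than $\eta$ from $\mathbb R\setminus O$.

For $\gamma=\sum n_i\gamma_i$, put $h(\gamma):=\sum|n_i|$, and let

$$\mu(N):=\min\{|\gamma|:0\ne\gamma\in\Lambda,\ h(\gamma)\le N\}.$$

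The $(n+1)^d$ numbers $\sum n_i\gamma_i$ with $0\le n_i\le n$ are distinct and lie in an interval of length $n\sum|\gamma_i|$. The pigeonhole principle gives $0<\mu(N)\le LN^{1-d}$, with $L$ independent of $N$. In particular, $\mu(N)<\mu(N-1)$ for infinitely many $N$.

For such an $N$, let $a_1$ attain $\mu(N-1)$ and let $a_2$ attain $\mu(N)$. Then

$$h(a_1)<h(a_2)=N,\qquad0<|a_2|<|a_1|\le L(N-1)^{1-d}.$$

These inequalities show that $a_2$ is not a rational multiple of $a_1$. Hence $\Lambda_0:=\mathbb Za_1+\mathbb Za_2$ is dense in $\mathbb R$.

Let $t_0$ be the midpoint of $J$ and put $J':=[t_0-|a_1|,t_0+|a_1|]$. Take $N$ so large that

$$J'\subseteq J,\qquad2|a_1|<\eta,\qquad2(\ell N+1)(4|a_1|)^\alpha<\varepsilon/2.$$

This is possible because $\alpha(d-1)>1$. By Lemma 2.3, $t_0$ is joined to each of $t_0+a_1$ and $t_0+a_2$ by a walk of at most $\ell N$ steps, at distance greater than $\eta$ from $\mathbb R\setminus O$. Let $G_1$ be the union of the open intervals of radius $2|a_1|$ centred at the points of these two walks. Then $J'\subset G_1$ and $\operatorname{cl}G_1\subset O$, and these intervals contribute less than $\varepsilon/2$ to $\sum|I|^\alpha$.

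By translation, every $t\in J'$ is joined in $G_1$ to $t+a_1$ and to $t+a_2$. Lemma 2.3 then shows that

$$t,t'\in J',\quad t-t'\in\Lambda_0\quad\Longrightarrow\quad t\text{ and }t'\text{ are joined by a walk in }G_1.\tag{12}$$

Complete $a_1,a_2$ to rationally independent elements $a_1,\dots,a_d$ of $\Lambda$. By adding elements of $\Lambda_0$, arrange that $|a_i|\le|a_1|/2$ for $i\ge3$. For each $i\ge3$, choose a walk in $O$ from $t_0$ to $t_0+a_i$. Let $G_2$ be the union of the open intervals of radius $\rho<|a_1|/2$ centred at the points of these walks. For small $\rho>0$, we have $\operatorname{cl}G_2\subset O$, and these intervals contribute less than $\varepsilon/2$.

Let $i\ge3$ and $t,t+a_i\in J'$. Choose $\lambda\in\Lambda_0$ with $|t+\lambda-t_0|<\rho$. The four points

$$t,\qquad t+\lambda,\qquad t+\lambda+a_i,\qquad t+a_i$$

lie in $J'$. The first two are joined in $G_1$ by (12), and so are the last two. The middle two are joined in $G_2$. Thus $O':=G_1\cup G_2$ is rich, with interval $J'$ and steps $a_1,\dots,a_d$. This proves the claim.

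Since $T>3\tau_m$, there is an open interval $O_0$ of length greater than $2\tau_m$ whose closure lies in $]\tau_m,T[$. It is rich, with $d$ independent delays as steps. Applying the claim repeatedly with $\alpha=1/(d-1)+1/n$ and $\varepsilon=1/n$, we obtain rich sets $O_n$ with $\operatorname{cl}O_n\subset O_{n-1}$.

By Lemma 2.2, $Z:=\bigcap_n\operatorname{cl}O_n$ contains an infinite chain. For each fixed $\alpha>1/(d-1)$ and all large $n$, the intervals forming $O_n$ cover $Z$ and satisfy $\sum|I|^\alpha<1/n$. Hence $\dim_HZ\le1/(d-1)$. □

**Theorem 5.2** *Let $T>3\tau_m$.*

(a) *If $d\ge2$, then for every $p\in[1,\infty[$ there is a scalar* (VDVI) *with measurable data that satisfies the Slater condition and is not image convex.*

(b) *If $d\ge3$, there is a problem (10) with $C^\infty$ data, whose margin vanishes only on a set $Z$ with $\dim_HZ\le1/(d-1)$, such that $0\in\operatorname{qi}\mathcal E$ at every solution and for every $p\in[1,\infty[$. If the delays are of generic type, then $\dim_HZ=1/(d-1)$, and this is the least dimension possible for a counterexample with a lower semicontinuous margin.*

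*Proof* (a) Take a compact interval of length $2\tau_m$ in $]\tau_m,T[$. Lemma 2.3, applied to two independent delays, shows that it has an infinite component. By (2) and Lemma 2.2, it contains an infinite chain $(t_l)$.

Let $X_n$ be the $2^{-n}$-neighbourhood of $\{t_0,\dots,t_n\}$, and put

$$s(t):=\inf\big(\{1\}\cup\{1/n:t\in X_n\}\big),\qquad t\in S.$$

Since $\sum|X_n|<\infty$, we have $s>0$ a.e. All sufficiently small translates of $(t_0,\dots,t_n)$ lie in $\{s\le1/n\}$, and almost all of them avoid any given null set. Thus the chain condition fails, and the construction of Theorem 4.1 applies.

(b) The set of Proposition 5.2 has dimension at most $1/2$, so it is null and Theorem 4.2 applies. The last assertion follows from Proposition 5.1 (iv) and Theorem 5.1 (d). □

## 6 Conclusions

For bounded linear delay systems with constant matrices, the chain condition describes exactly the margins for which the quasi interior assumption of [3] can be removed. When $T>3\tau_m$, the Slater condition alone suffices for all measurable data iff $d=1$, and for all continuous margins iff $d\le2$. For $d\ge3$ it can fail with $C^\infty$ data, and for delays of generic type the critical dimension of the zero set of the margin is $1/(d-1)$. For delays that are not of generic type, we have proved only that the critical dimension is at most $1/(d-1)$.
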